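\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Optimal Regret for Linear Contextual Bandits\\ with Hidden Markov States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear contextual bandits in which an unknown hidden Markov chain drives both the contexts and the rewards. The best known regret bound for this problem is of order $T^{7/8}$. We determine the optimal rate, using a pipeline that identifies the chain, filters its state, and passes the result to a linear bandit.
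(i) We give an efficient algorithm with regret $\tilde O(\sqrt T)$, which needs only a belief estimator, a forgetting condition and noise of finite variance.
(ii) For positive, full-rank models with finitely many contexts and sub-Gaussian noise, a second algorithm has expected regret at most $C\sqrt{dHT\ln K}+C_0$ with $H$ states, $K$ arms and $d$ features. At unit noise level $C$ is an absolute constant. The mixing time, the conditioning of the model and the number of contexts affect only the additive constant $C_0$.
(iii) We prove a matching lower bound, which holds even if the learner is told the hidden Markov model and the states.
\end{abstract}

\section{Introduction}
We study bandit problems in which a hidden regime determines both what the decision maker sees and what it earns. A lender choosing among loan offers, for example, observes each applicant's profile but not whether the economy is expanding or contracting. The regime changes the mix of applicants as well as the return on each offer. The lender must therefore learn to infer the regime while also learning which offer suits it.

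We use the model of Li and Stoltz \cite{LS}. A latent state $h_t\in\{1,\dots,H\}$ follows a Markov chain with unknown transition matrix $M$. In round $t$ the learner observes a context $x_t\in\Xcal$, drawn from an unknown law that depends on $h_t$. It picks one of $K\ge2$ arms, $a_t$, and observes $r_t=r_t(a_t)$, where
\begin{equation}\label{eq:reward}
r_t(a)=\phi(a,x_t)^\top\theta_{h_t}+\omega_t(a).
\end{equation}
The number $H$ and the feature map $\phi$ are known, and $\theta_1,\dots,\theta_H\in\R^d$ are unknown. Let $\Gcal_t$ be generated by all states, contexts and noise variables up to time $t$. Given $\Gcal_t$, the pair $(h_{t+1},x_{t+1})$ is drawn from the hidden Markov model (HMM) started at $h_t$. The learner's own randomness is independent of the environment.

Write $D=dH$ and stack the parameters into $\theta\in\R^D$. The \emph{belief} and the corresponding mean rewards are
\[
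b_t=\Pb(h_t=\cdot\mid x_{1:t}),\qquad \mu_t(a)=(b_t\otimes\phi(a,x_t))^\top\theta .
\]
As in \cite{Nelson,LS}, the learner competes with an oracle that knows the model and plays an arm maximizing $\mu_t$.

Although $\mu_t$ is linear in $\theta$, the theory of linear bandits does not apply directly. Rewards reveal information about the state, so $r_t-\mu_t(a_t)$ is not a martingale difference. In addition, $b_t$ depends on the unknown HMM. The bound obtained in \cite{LS} is $\tilde O(T^{7/8})$, and to our knowledge the optimal rate has been open.

\medskip
\noindent\textbf{Main Contributions}: Our starting point is the approach of Zeng, Bhatt, Koppel and Ganesh \cite{Zeng} to bandits with linear Gaussian latent dynamics. They identify the system, run a filter, give its output to a linear bandit as if it were the context, and charge the filtering errors separately in the regret. They also observe that fresh observation noise should spread the filter output over all directions. We develop both ideas for HMMs.

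The first idea leads to Theorem~\ref{thm:general}, which lowers the exponent from $7/8$ to $1/2$. The second leads to Theorem~\ref{thm:sharp}, our main result. We show that the belief rarely comes close to any fixed hyperplane. Hence two arms that are nearly tied under the belief are, in almost all rounds, nearly tied \emph{in every state}. Comparing such arms by a coin flip cancels the effect of the hidden state and most of the belief error. What remains is the cost of estimating $dH$ parameters, with no factor of $\ln T$. Theorem~\ref{thm:lower} shows that this cost is unavoidable.

\medskip
\noindent\textbf{Most Relevant Works}: Nelson et al.\ \cite{Nelson} introduced the use of HMM beliefs as contexts. As explained in \cite{LS}, their analysis concerns the simplified model $r_t(a)=\mu_t(a)+\omega_t(a)$ with known beliefs. With estimated beliefs, Li and Stoltz prove $\tilde O(T^{3/4})$ regret for that model and $\tilde O(T^{7/8})$ for \eqref{eq:reward}. We improve both to $\tilde O(\sqrt T)$. The bound in \cite{Zeng} involves the distance from the filter to the true state, which does not vanish here. We measure the distance to the exact filter instead. For \emph{observed} Markovian contexts, \cite{BHF} recovers linear bandit rates under fast mixing. For linear bandits with mixing noise, \cite{Abeles} uses delayed confidence sets, a close relative of the interleaving in our first algorithm.

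\medskip
\noindent\textbf{Other Related Literature}: Regime-switching bandits and partially observable MDPs are studied in \cite{Aziz,Zhou,Russo}, with finite observation spaces and benchmarks different from ours. Latent linear dynamics driven by the actions are treated in \cite{Hwang}.

Several of our tools are borrowed. Interleaving copies of an algorithm goes back to \cite{WO}, optimistic ridge regression is from \cite{APS}, its robustness to small model errors is from \cite{Zanette}, and medians for heavy-tailed linear bandits appear in \cite{MY}. Randomizing between arms to remove a common baseline is due to \cite{Greenewald,KWS}. Our exploration constraints and induction over phases adapt \cite{Agarwal,SX}, with a log-determinant barrier as in \cite{FGMZ}. The identification step is the spectral method of \cite{AHK}. The hyperplane estimate follows the pattern of regularity proofs for self-similar measures \cite{KLW}, and the lower bound is a standard hypercube argument \cite[Chapter~24]{Book}.

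\section{Identify-and-Filter Framework}
Both algorithms restart on the \emph{epochs} $\{N,\dots,2N-1\}$, $N=1,2,4,\dots$, so neither needs the horizon. Throughout, $\sigma$ is the noise level, $v=1+\sigma^2$, and $\|z\|_W^2=z^\top Wz$. We begin with the simpler case in which belief estimates are supplied.

\subsection{Given Belief Estimates}
Suppose a routine returns estimates $\hat b_t$ with error bounds $U_t$. Let $\tau$ be the time the filter takes to forget a past state, and let $B$ bound $\|\theta_h\|$. These quantities are defined in Section~\ref{sec:regret}. For $\delta\in(0,1)$, set in each epoch
\[
L=\lceil\tau\ln(2N^3/\delta)\rceil,\qquad \lambda=1/(HB^2),\qquad \Gamma=D\ln(1+N/\lambda),
\]
and let $J$ be the smallest odd integer with $2^J\ge LN/\delta$.

We give each residue class modulo $L$ to its own copy of an optimistic linear bandit. A copy then sees only rewards that are too old to be informative about the current state. For a copy with $n$ rounds, put $u_t=U_t+1/N$, let $\bar u$ be the average of $u_t$ over these rounds, and set
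\[
w_t=\min\{1,\bar u/u_t\},\qquad \beta=4\sqrt{v\Gamma}+1+\bar u\sqrt n .
\]
Each copy maintains $J$ regressions and acts on their median, which protects it from heavy tails.

\begin{algorithm}[ht]
\caption{Interleaved LinUCB on estimated beliefs (one copy, one epoch)}\label{alg:one}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $V_j=\lambda I$ and $f_j=0$ for $j=1,\dots,J$
\FOR{each round $t$ of this copy}
\STATE Set $z_t(a)=\hat b_t\otimes\phi(a,x_t)$ for every arm $a$
\STATE Play $a_t$ maximizing the median over $j$ of $z_t(a)^\top V_j^{-1}f_j+\beta\|z_t(a)\|_{V_j^{-1}}$, and put $z_t=z_t(a_t)$
\STATE For one $j$ maximizing $\|z_t\|_{V_j^{-1}}$, add $w_tz_tz_t^\top$ to $V_j$ and $w_tr_tz_t$ to $f_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Unknown Hidden Markov Model}\label{sec:alg2}
Now let $\Xcal$ be finite. We assume that the features span $\R^d$, restricting to their span otherwise. The second algorithm uses only $H$, $\phi$ and $\sigma$. Its parameters in each epoch are
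\[
\ell=\max\{1,\lceil\ln^2N\rceil\},\qquad \eta=N^{-1/8},\qquad \rho=N^{-1/16},\qquad \lambda=N^{1/8}.
\]
The \emph{word} $c_t=x_{t-\ell+1:t}$ consists of the last $\ell$ contexts. We estimate the HMM from $x_{1:N-1}$ as in Lemma~\ref{lem:id}. Under the estimated model, let $\hat P(c)$ be the probability of a word $c$ and $\hat p(c)$ the posterior law of its last state. If $c$ ends in $x$, put $z(c,a)=\hat p(c)\otimes\phi(a,x)$.

A short period of uniform play gives a pilot estimate $\theta^{(1)}$ and the candidate sets
\[
A(c)=\{a:\ z(c,a)^\top\theta^{(1)}\ge\textstyle\max_{a'}z(c,a')^\top\theta^{(1)}-4\eta\}.
\]
A word $c$ ending in $x$ is \emph{flat} if
\[
|(\phi(a,x)-\phi(a',x))^\top\theta^{(1)}_h|\le\rho\quad\text{for all states $h$ and all }a,a'\in A(c),
\]
and \emph{steep} otherwise. The hidden state matters little on flat words, and steep words will turn out to be rare. We run separate learners on the two classes so that errors from steep words do not affect decisions on flat ones.

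Fix a class $S$ and write $\hat\E_SF=\sum_{c\in S}\hat P(c)F(c)$. A \emph{policy} $\psi$ assigns to each $c\in S$ an arm in $A(c)$. Phase $j=1,2,\dots$ has $n_j=2^{j+1}\ell$ active rounds and tolerance $\gamma_j=\sqrt{vD\ln K/n_j}$. Let $\bar\psi_j$ be the greedy policy for the current estimate $\theta^{(j)}$, and define
\begin{gather*}
\Delta_j(c,a)=z(c,a)-z(c,\bar\psi_j(c)),\\
\Reg_j(\psi)=-\hat\E_S\,\Delta_j(c,\psi(c))^\top\theta^{(j)}\ge0,\qquad
\Sigma_j(\psi)=\hat\E_S\,\Delta_j(c,\psi(c))\Delta_j(c,\psi(c))^\top .
\end{gather*}
Both quantities extend linearly to distributions over policies. We explore with a distribution $Q_j$ such that, for $\bar V_j=\lambda I+n_j\Sigma_j(Q_j)$,
\begin{equation}\label{eq:design}
\Reg_j(Q_j)\le2\gamma_j,\qquad
n_j\tr\big(\bar V_j^{-1}\Sigma_j(\psi)\big)\le2D+\frac D{\gamma_j}\Reg_j(\psi)\quad\text{for all }\psi .
\end{equation}
Proposition~\ref{prop:design} obtains $Q_j$ from a concave program that involves only the estimated model.

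\begin{algorithm}[ht]
\caption{Identify, filter and compare (one epoch, stopped when the epoch ends)}\label{alg:two}
\begin{algorithmic}[1]
\STATE Estimate the HMM from $x_{1:N-1}$
\STATE Play arm $1$ for $2\ell$ idle rounds, then uniformly random arms for $n_0=2\ell\lceil N^{1/3}\rceil$ rounds
\STATE Let $\theta^{(1)}$ be a least squares fit of these $n_0$ rewards on $z(c_t,a_t)$; both classes start from $\theta^{(1)}$
\FOR{$j=1,2,\dots$}
\STATE For each class, find $Q_j$ satisfying \eqref{eq:design}. Play arm $1$ for $2\ell$ idle rounds
\FOR{each of the next $n_j$ rounds $t$, using the class of $c_t$}
\STATE Draw $\psi_t\sim Q_j$ and set $\Delta_t=\Delta_j(c_t,\psi_t(c_t))$
\STATE Flip a fair coin. On heads play $\psi_t(c_t)$ and set $y_t=2r_t$; on tails play $\bar\psi_j(c_t)$ and set $y_t=-2r_t$
\ENDFOR
\STATE For each class, summing over its rounds in this phase, set
\[
\textstyle V_j=\lambda I+\sum_t\Delta_t\Delta_t^\top,\qquad
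\theta^{(j+1)}=V_j^{-1}\big(\lambda\theta^{(1)}+\sum_ty_t\Delta_t\big)
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}
Let $a_t^\star$ maximize $\mu_t$. The cumulative regret is
\[
\textstyle\Rcal(T)=\sum_{t=1}^T\big(\mu_t(a_t^\star)-\mu_t(a_t)\big).
\]
Each theorem uses some of the following assumptions.
\begin{itemize}
\item[\textbf{A1}] For all $a,x,h$ we have $\|\phi(a,x)\|\le1$, $|\phi(a,x)^\top\theta_h|\le1$ and $\|\theta_h\|\le B$, where $B\ge1$. Given $(\Gcal_{t-1},h_t,x_t)$, each $\omega_t(a)$ has mean zero and variance at most $\sigma^2$.
\item[\textbf{A2}] There is $\tau\ge1$ such that $\E\|\Pb(h_t=\cdot\mid h_s,x_{1:t})-b_t\|_1\le2e^{-(t-s)/\tau}$ for all $s<t$.
\item[\textbf{A3}] A routine computes a probability vector $\hat b_t$ from $x_{1:t}$. With probability at least $1-\delta$, after a single relabeling of the states, $\|\hat b_t-b_t\|_1\le U_t$ for all $t\ge T_0$. The $U_t$ are known, and $T_0$ need not be.
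\item[\textbf{A4}] $\Xcal$ is finite and the chain starts from its stationary law $\pi$. The matrix $M$ and the emission matrix $E_{x,h}=\Pb(x_t=x\mid h_t=h)$ have positive entries and rank $H$.
\end{itemize}
\textbf{A1} and \textbf{A3} are taken from \cite{LS}, where $\sum_{t\le T}U_t=\tilde O(\sqrt T)$. That work also assumes that the filter forgets its initial condition, and \textbf{A2} is an averaged form of this classical property. \textbf{A4} is the class on which \cite{LS} verifies \textbf{A3}, with $U_t=\tilde O(H\sqrt{|\Xcal|/t})$. It implies \textbf{A2} by Lemma~\ref{lem:forget}.

\begin{thm}\label{thm:general}
Under \textbf{A1}--\textbf{A3}, with probability at least $1-5\delta$, Algorithm~\ref{alg:one} satisfies for all $T$
\[
\Rcal(T)\le4T_0+\tilde O\Big(dH\sqrt{(1+\sigma^2)\tau T}+\sqrt{dH}\,\textstyle\sum_{t\le2T}U_t\Big),
\]
where $\tilde O$ hides logarithms of $T,H,B,\tau$ and $1/\delta$. In the simplified model $r_t(a)=\mu_t(a)+\omega_t(a)$, the bound holds with $\tau=1$ and without \textbf{A2}.
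\end{thm}

Thus $\sum_{t\le T}U_t=\tilde O(\sqrt T)$ gives regret $\tilde O(\sqrt T)$ in both models, for any context space. The coefficient of $\sqrt T$ still depends on the memory of the chain and on how hard the chain is to learn. The next theorem removes both dependencies.

\begin{thm}\label{thm:sharp}
Assume \textbf{A1} and \textbf{A4}, and let each $\omega_t(a)$ be $\sigma$-sub-Gaussian given $(\Gcal_{t-1},h_t,x_t)$. Then Algorithm~\ref{alg:two} satisfies for all $T$
\[
\E\,\Rcal(T)\le C\sqrt{(1+\sigma^2)\,dH\,T\ln K}+C_0 .
\]
Here $C$ is an absolute constant, and $C_0$ depends on $(M,E,\phi,\sigma)$ but not on $T$ or $\theta$.
\end{thm}

\begin{thm}\label{thm:lower}
Let $H\ge1$, $1\le k\le d$, $K=2^k$ and $\sigma>0$. There are features and an HMM satisfying \textbf{A4} such that, with independent $\mathcal N(0,\sigma^2)$ noise,
\[
\liminf_{T\to\infty}\ \frac1{\sqrt T}\ \inf_{\rm algorithms}\ \sup_{\theta}\ \E\,\Rcal(T)\ \ge\ \frac\sigma{12}\sqrt{dH\log_2K}.
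\]
The supremum is over $\theta$ satisfying \textbf{A1}. The algorithms may know the HMM and observe the states.
\end{thm}

For $\sigma\ge1$ and these values of $K$, the worst-case coefficient of $\sqrt T$ is therefore $\sigma\sqrt{dH\ln K}$ up to absolute constants.

The constant $C_0$ is not explicit in our proof and can be very large, so Theorem~\ref{thm:general} is the relevant guarantee at moderate horizons. Algorithm~\ref{alg:one} uses $O(KJD^2)$ operations per round besides the belief routine. We do not analyze the running time of Algorithm~\ref{alg:two}, and we report no experiments. All three theorems concern the oracle of \cite{Nelson,LS}, which infers the state from contexts alone.

\begin{thebibliography}{99}\small
\bibitem{LS} Z. Li and G. Stoltz. A direct approach for handling contextual bandits with latent state dynamics. \emph{ICML}, 2026. arXiv:2604.08149.
\bibitem{Nelson} E. Nelson, D. Bhattacharjya, T. Gao, M. Liu, D. Bouneffouf and P. Poupart. Linearizing contextual bandits with latent state dynamics. \emph{UAI}, 2022.
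\bibitem{Zeng} S. Zeng, S. Bhatt, A. Koppel and S. Ganesh. Partially observable contextual bandits with linear payoffs. arXiv:2409.11521, 2024.
\bibitem{BHF} K. Buyukkalayci, O. Hanna and C. Fragouli. Mixing makes Markovian contexts cheap for linear bandits. arXiv:2603.12530, 2026.
\bibitem{Abeles} B. Ab\'el\`es, E. Clerico, H. Flynn and G. Neu. Linear bandits with non-i.i.d.\ noise. Preprint, 2025.
\bibitem{Aziz} K. Azizzadenesheli, A. Lazaric and A. Anandkumar. Reinforcement learning of POMDPs using spectral methods. \emph{COLT}, 2016.
\bibitem{Zhou} X. Zhou, Y. Xiong, N. Chen and X. Gao. Regime switching bandits. \emph{NeurIPS}, 2021.
\bibitem{Russo} A. Russo, A. M. Metelli and M. Restelli. Spectral learning for infinite-horizon average-reward POMDPs. \emph{NeurIPS}, 2025.
\bibitem{Hwang} T. Hwang, H. Choi, H. Ann and M. Oh. Block optimism for nonstationary bandits with latent linear dynamics. arXiv:2610.00911, 2026.
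\bibitem{WO} M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Trans. Inf. Theory}, 2002.
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{Zanette} A. Zanette, A. Lazaric, M. Kochenderfer and E. Brunskill. Learning near optimal policies with low inherent Bellman error. \emph{ICML}, 2020.
\bibitem{MY} A. Mu\~noz Medina and S. Yang. No-regret algorithms for heavy-tailed linear bandits. \emph{ICML}, 2016.
\bibitem{Greenewald} K. Greenewald, A. Tewari, S. Murphy and P. Klasnja. Action centered contextual bandits. \emph{NeurIPS}, 2017.
\bibitem{KWS} A. Krishnamurthy, Z. S. Wu and V. Syrgkanis. Semiparametric contextual bandits. \emph{ICML}, 2018.
\bibitem{Agarwal} A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li and R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. \emph{ICML}, 2014.
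\bibitem{SX} D. Simchi-Levi and Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Math. Oper. Res.}, 2022.
\bibitem{FGMZ} D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. \emph{NeurIPS}, 2020.
\bibitem{AHK} A. Anandkumar, D. Hsu and S. Kakade. A method of moments for mixture models and hidden Markov models. \emph{COLT}, 2012.
\bibitem{KLW} D. Kleinbock, E. Lindenstrauss and B. Weiss. On fractal measures and Diophantine approximation. \emph{Selecta Math.}, 2004.
\bibitem{Book} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

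\section{Preliminaries}
\begin{lemma}\label{lem:cs}
(a) If $V=\lambda I+\sum_tz_tz_t^\top$, then $\|\sum_tm_tz_t\|_{V^{-1}}^2\le\sum_tm_t^2$ for all reals $m_t$.
(b) If $V=\sum_rV^r$ with each $V^r\succ0$, then $\|\sum_rY_r\|_{V^{-1}}^2\le\sum_r\|Y_r\|_{(V^r)^{-1}}^2$ for all vectors $Y_r$.
\end{lemma}
\begin{proof}
In both cases, take the inner product with a vector $u$ with $\|u\|_V=1$ and apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Matrix Chernoff bound \cite{Tropp}]\label{lem:tropp}
Let $Y_i$ be independent positive semidefinite $D\times D$ matrices with $\|Y_i\|\le R$ and $\sum_i\E Y_i=I$. Then $\sum_iY_i\succeq I/2$ with probability at least $1-De^{-1/(8R)}$.
\end{lemma}

The remaining lemmas assume \textbf{A4} and use the notation of Section~\ref{sec:alg2}. Let $p_0\in(0,1/2]$ be a lower bound on the entries of $M$ and $E$, and hence of $\pi$. Write $P(c)=\Pb(c_t=c)$ and $p(c)=\Pb(h_t=\cdot\mid c_t=c)$. Here and in Appendix~\ref{app:sharp}, ``large $N$'', $O(\cdot)$ and $o(\cdot)$ refer to thresholds and constants that depend only on $(M,E,\phi,\sigma)$.

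\begin{lemma}\label{lem:forget}
For any contexts $x_{s+1:t}$, the laws $\Pb(h_t=\cdot\mid h_s=h,x_{s+1:t})$, $h\le H$, are within $2(1-p_0)^{t-s}$ of each other in $\|\cdot\|_1$. So are any two mixtures of them.
\end{lemma}
\begin{proof}
Given the contexts, the states form a Markov chain. Each of its kernels has the form $M_{hh'}q(h')/\sum_iM_{hi}q(i)$ for some $q>0$. This is at least $p_0\,q(h')/\sum_iq(i)$, so each step contracts total variation by the factor $1-p_0$.
\end{proof}

\begin{lemma}\label{lem:decouple}
Let $N$ be large, $n\le N$, $t_1\ge s+2\ell$ and $t_{i+1}\ge t_i+2\ell$. Given $\Gcal_s$, the law of $(c_{t_i},h_{t_i})_{i\le n}$ is at most twice the law of $n$ independent stationary copies.
\end{lemma}
\begin{proof}
The first state of each word comes at least $\ell$ steps after the previous word, or after time $s$. For $k\ge\ell$ we have $(M^k)_{hh'}\le\pi_{h'}(1+(1-p_0)^\ell/p_0)$. Since $\ell\ge\ln^2N$, the product of $N$ such factors tends to $1$.
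\end{proof}

We apply this lemma to each residue class of rounds modulo $2\ell$. Within a class, the expectation of a nonnegative quantity is at most twice its value for independent samples.

\begin{lemma}\label{lem:id}
Put $\varepsilon=\ell^3/\sqrt N$. There is an estimator based on $x_{1:N-1}$ such that, for large $N$, with probability at least $1-1/N$ and after relabeling the states, every word $c$ satisfies
\[
\tfrac12\le\hat P(c)/P(c)\le2,\qquad\|\hat p(c)-p(c)\|_1\le\varepsilon/2 .
\]
On this event $\|\hat p(c_t)-b_t\|_1\le\varepsilon$ for every context sequence of length $t>\ell$.
\end{lemma}
\begin{proof}
We use the construction of \cite{AHK}. Label the contexts $1,\dots,X$. The matrix with entries $F_x(i,i')=\Pb(x_1=i,x_2=x,x_3=i')$ factors as
\[
F_x=G\,\diag(E_{x,\cdot})\,ME^\top,\qquad G=E\diag(\pi)M .
\]
The sum $F=\sum_xF_x$ has rank $H$. Choose sets $I,I'$ of $H$ rows and columns maximizing $|\det F_{II'}|$. Then
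\[
Z_x:=(F_x)_{II'}F_{II'}^{-1}=G_I\diag(E_{x,\cdot})G_I^{-1}.
\]
For $h\ne h'$, the polynomial $k\mapsto\sum_xk^x(E_{x,h}-E_{x,h'})$ is nonzero and has at most $X$ roots. Hence $\sum_xk^xZ_x$ has distinct eigenvalues for some $k\in\{1,\dots,XH^2\}$. Choose the $k$ that maximizes their minimum separation. The eigenvectors diagonalize every $Z_x$, and the diagonals give $E$ up to the order of its columns. The law of $(x_1,x_2)$ is $E\diag(\pi)ME^\top$, so applying the pseudoinverse of $E$ on both sides gives $\pi$ and $M$.

The estimator applies these steps to the empirical frequencies of consecutive triples and normalizes the result. It returns uniform parameters if the result is not a positive HMM. Near the true frequencies, the selected $(I,I',k)$ is one of finitely many choices for which the true minor is invertible and the true spectrum is simple. For each of them the steps are smooth. The parameter error is therefore at most a constant times the frequency error.

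By Lemma~\ref{lem:decouple} and Hoeffding's inequality in each residue class, the frequency error is $O(\ell/\sqrt N)$ except with probability $O(\ell e^{-\ell/2})\le1/N$. The joint probability of a word and its last state is a sum of products of $2\ell$ parameters, each at least $p_0$. Its relative error is thus $O(\ell^2/\sqrt N)$, which proves the display. Finally, Lemma~\ref{lem:forget} gives $\|p(c_t)-b_t\|_1\le2(1-p_0)^\ell\le\varepsilon/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}
\subsection{Reward Decomposition}
Fix an epoch and a copy, and condition on any private randomness of the belief routine. Let $\Fcal_t$ be generated by $\Gcal_{t-L}$ and $x_{1:t}$, with $\Gcal_s$ trivial for $s\le0$. The copy's choices in round $t$ are $\Fcal_t$-measurable, and $r_t$ is $\Fcal_{t+L}$-measurable. So $\xi_t=r_t-\E[r_t\mid\Fcal_t]$ is a martingale difference sequence along the copy's rounds, with conditional variance at most $v$.

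Let $b_t'=\Pb(h_t=\cdot\mid\Fcal_t)$. This equals $\Pb(h_t=\cdot\mid h_{t-L},x_{1:t})$ if $t>L$, and $b_t$ otherwise. By \textbf{A2} and Markov's inequality, $\|b_t'-b_t\|_1\le1/N$ throughout the epoch, except with probability $2N^2e^{-L/\tau}\le\delta/N$. On this event and that of \textbf{A3}, if $N\ge T_0$,
\begin{equation}\label{eq:miss}
r_t=z_t^\top\theta+m_t+\xi_t,\qquad|m_t|\le\|b_t'-\hat b_t\|_1\le u_t .
\end{equation}
Here $\theta$ is relabeled as in \textbf{A3}, which does not affect $\xi_t$. In the simplified model $\E[r_t\mid\Fcal_t]=\mu_t(a_t)$, so \eqref{eq:miss} holds without \textbf{A2}.

\subsection{Estimated Deviation}
Let $S_j=\sum w_t\xi_tz_t$, summed over the rounds given so far to regression $j$.

\begin{proposition}\label{prop:median}
With probability at least $1-2^{-J}$, at all times more than half of the indices $j$ satisfy $\|S_j\|_{V_j^{-1}}^2\le16v\Gamma$.
\end{proposition}
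\begin{proof}
When a regression is updated from $(S,V)$ to $(S',V')$,
\[
\E\big[\|S'\|_{V'^{-1}}^2\mid\Fcal_t\big]\le\|S\|_{V^{-1}}^2+v\,w_t\|z_t\|_{V'^{-1}}^2\le\|S\|_{V^{-1}}^2+v\ln\frac{\det V'}{\det V},
\]
because $w_t\|z_t\|_{V'^{-1}}^2=1-\det V/\det V'$. Hence
\[
Y_j=\frac{\|S_j\|_{V_j^{-1}}^2+v\big(2\Gamma-\ln\det(V_j/\lambda)\big)}{2v\Gamma}
\]
is a supermartingale starting at $1$. It is at least $1/2$, since $\ln\det(V_j/\lambda)\le\Gamma$. Each round changes one predictably chosen $Y_j$, so $\prod_jY_j$ is also a supermartingale. By Ville's inequality it stays below $2^J$ with probability at least $1-2^{-J}$. An index violating the claimed bound has $Y_j\ge8$. If at least half did so, the product would be at least $8^{J/2}2^{-J/2}=2^J$.
\end{proof}

The weights satisfy $\sum_tw_tu_t^2\le n\bar u^2$ and $\sum_t1/w_t\le2n$. By \eqref{eq:miss}, Lemma~\ref{lem:cs}(a) and $\sqrt\lambda\|\theta\|\le1$, every index in the majority satisfies $\|V_j^{-1}f_j-\theta\|_{V_j}\le\beta$.

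\subsection{Total Regret Bound}
The median computed for arm $a$ therefore lies between $z_t(a)^\top\theta$ and $z_t(a)^\top\theta+2\beta\max_j\|z_t(a)\|_{V_j^{-1}}$. With $q_t=\max_j\|z_t\|_{V_j^{-1}}$, evaluated before the update, this gives
\[
\mu_t(a_t^\star)-\mu_t(a_t)\le2U_t+2\beta\min\{1,q_t\}.
\]
The update increases $\sum_j\ln\det V_j$ by $\ln(1+w_tq_t^2)\ge\frac12w_t\min\{1,q_t^2\}$, and the total increase is at most $J\Gamma$. Cauchy--Schwarz yields $\sum_t\min\{1,q_t\}\le\sqrt{2n\cdot2J\Gamma}$. The regret of the copy is thus at most $4\beta\sqrt{nJ\Gamma}+2n\bar u$. Summing over the $L$ copies bounds the regret of the epoch by
\[
4(4\sqrt{v\Gamma}+1)\sqrt{LNJ\Gamma}+(4\sqrt{J\Gamma}+2)\Big(1+\sum_{t=N}^{2N-1}U_t\Big).
\]
The epochs with $N<T_0$ cost at most $4T_0$ in total. Summing over the other epochs with $N\le T$ gives the bound. The total failure probability is at most $\delta+\sum_N2\delta/N\le5\delta$. \qed

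\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
We show that every large epoch has expected regret at most an absolute constant times $\sqrt{vDN\ln K}$.

\subsection{Diversity of the Filter}
\begin{proposition}\label{prop:div}
There are $C_1,\alpha>0$, depending only on $(M,E)$, such that for every unit vector $u\in\R^H$, every $t$ and every $r\ge1/t$,
\[
\Pb(|u^\top b_t|\le r)\le C_1r^\alpha .
\]
\end{proposition}
\begin{proof}
For every unit vector $u'$ and time $s$, stationarity gives
\[
\E|u'^\top b_s|\ge\sum_x\big|\E[u'^\top b_s\mathbf 1\{x_s=x\}]\big|=\|E\diag(\pi)u'\|_1\ge p_0\,\sigma_{\min}(E)=:c_0>0 .
\]
So some history of length $s$ has $|u'^\top b_s|\ge c_0$. Fix $m$ with $2(1-p_0)^m\le c_0/2$. For $s\ge m$, let $w(u',s)$ be the last $m$ contexts of that history. By Lemma~\ref{lem:forget}, \emph{every} history of length $s$ ending in $w(u',s)$ has $|u'^\top b_s|\ge c_0/2$.

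The filter update is $b_i=\Phi_{x_i}b_{i-1}/\Pb(x_i\mid x_{1:i-1})$, where $\Phi_x=\diag(E_{x,\cdot})M^\top$. The denominator is at most $1$. By \textbf{A4}, the singular values of all $\Phi_x$ are at least some $s_0\in(0,1/2]$. Let $u_s$ be the unit vector in the direction of $\Phi_{x_{s+1}}^\top\cdots\Phi_{x_t}^\top u$. It depends only on $x_{s+1:t}$, and
\[
|u^\top b_t|\ge s_0^{\,t-s}|u_s^\top b_s| .
\]

We may assume $r\le c_0/2$. Let $k$ be the largest integer with $s_0^{km}c_0/2\ge r$. Since $c_0\le1$, we have $km\le\log_2t\le t$. Reveal the contexts backwards in blocks of length $m$, ending at $s=t,\,t-m,\dots,t-(k-1)m$. Given all the states, the contexts are independent and each value has probability at least $p_0$. So, given $x_{s+1:t}$, the block ending at $s$ equals $w(u_s,s)$ with probability at least $p_0^m$. If this happens for any block, then $|u^\top b_t|\ge s_0^{(k-1)m}c_0/2>r$. Therefore
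\[
\Pb(|u^\top b_t|\le r)\le(1-p_0^m)^k,\qquad k\ge\frac{\ln(c_0/2r)}{m\ln(1/s_0)}-1,
\]
which is the claim.
\end{proof}

\subsection{Pilot Deviation}
From now on $N$ is large. We condition on a past for which the event of Lemma~\ref{lem:id} holds, and relabel the states accordingly. Let $e_h$ denote the $h$th basis vector of $\R^H$.

\begin{proposition}\label{prop:pilot}
With probability at least $1-1/N$, $\|\theta^{(1)}-\theta\|\le\eta$.
\end{proposition}
\begin{proof}
Let $\Lambda=\E\,z(c,a)z(c,a)^\top$, with $c\sim P$ and $a$ uniform. View a unit vector of $\R^D$ as an $H\times d$ matrix $U$. Since the features span $\R^d$, some $(a,x)$ has $\|U\phi(a,x)\|\ge c_\phi$, where $c_\phi>0$ depends only on $\phi$. Choose $r_0>0$ with $C_1r_0^\alpha\le p_0/2$. By Proposition~\ref{prop:div} and Lemma~\ref{lem:id}, with $P$-probability at least $p_0/2$ the word ends in $x$ and $|\hat p(c)^\top U\phi(a,x)|\ge(r_0-\varepsilon)c_\phi$. Hence $\lambda_{\min}(\Lambda)\ge p_0r_0^2c_\phi^2/(8K)$.

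In a pilot round write $z_t=z(c_t,a_t)$ and $g_t=(\phi(a_t,x_t)^\top\theta_h)_{h\le H}$. Then
\[
r_t-z_t^\top\theta=g_t^\top(e_{h_t}-p(c_t))+g_t^\top(p(c_t)-\hat p(c_t))+\omega_t(a_t).
\]
The first term is bounded, and under the stationary law it is centered given $(c_t,a_t)$. The second is at most $\varepsilon$ in absolute value. The third is a sub-Gaussian martingale difference. Each residue class has at least $N^{1/3}$ rounds. Lemma~\ref{lem:decouple} and the Hoeffding--Azuma inequality therefore give, with probability at least $1-1/N$,
\[
\Big\|\frac1{n_0}\sum_tz_tz_t^\top-\Lambda\Big\|+\Big\|\frac1{n_0}\sum_tz_t(r_t-z_t^\top\theta)\Big\|=O(N^{-1/7}).
\]
It follows that $\|\theta^{(1)}-\theta\|=O(N^{-1/7})\le\eta$.
\end{proof}

We also condition on this event in what follows.

\subsection{Instantaneous Regret Decomposition}
Put $s_S=2\rho$ for the flat class and $s_S=2$ for the steep class. Since $\rho+2\eta\le2\rho$, every $c\in S$ ending in $x$ satisfies
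\begin{equation}\label{eq:spread}
|(\phi(a,x)-\phi(a',x))^\top\theta_h|\le s_S\quad\text{for all $h$ and all }a,a'\in A(c).
\end{equation}

\begin{proposition}\label{prop:rare}
There is $\alpha'>0$, depending only on $(M,E)$, such that $P(S)\,s_S=O(N^{-\alpha'})$ for both classes.
\end{proposition}
\begin{proof}
For the flat class this follows from $\rho=N^{-1/16}$. If $c$ is steep, then one of the at most $|\Xcal|K^2$ vectors $u=((\phi(a,x)-\phi(a',x))^\top\theta_h^{(1)})_{h\le H}$ has $\|u\|>\rho$ and $|\hat p(c)^\top u|\le4\eta$. Realize $c\sim P$ as the word at time $N$ of an independent copy of the HMM. The belief of that copy then satisfies $|u^\top b_N|/\|u\|\le4\eta/\rho+\varepsilon\le5N^{-1/16}$. By Proposition~\ref{prop:div}, $P(S)\le|\Xcal|K^2C_1(5N^{-1/16})^\alpha$.
\end{proof}

Define $\operatorname{gap}(c,a)=\max_{a'\in A(c)}(z(c,a')-z(c,a))^\top\theta$ and $\Reg(\psi)=\hat\E_S\operatorname{gap}(c,\psi(c))$.

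\begin{proposition}\label{prop:decomp}
In every active round with $c_t\in S$, we have $\mu_t(a_t^\star)-\mu_t(a_t)\le\operatorname{gap}(c_t,a_t)+\varepsilon s_S$.
\end{proposition}
\begin{proof}
For every arm, $|z(c_t,a)^\top\theta^{(1)}-\mu_t(a)|\le\eta+\varepsilon\le2\eta$, so $a_t^\star\in A(c_t)$. Also $a_t\in A(c_t)$. By \eqref{eq:spread}, replacing $b_t$ with $\hat p(c_t)$ changes the difference between these two arms by at most $\varepsilon s_S$.
\end{proof}

\subsection{Exploration Design}
Fix a class $S$. We set $\Delta_t=0$ in active rounds with $c_t\notin S$.

\begin{proposition}\label{prop:design}
A distribution satisfying \eqref{eq:design} exists. With probability at least $1-1/N$, every completed phase has $V_j\succeq\bar V_j/4$.
\end{proposition}
\begin{proof}
There are finitely many policies. Let $Q_j$ maximize the concave function
\[
Q\mapsto\ln\det(\lambda I+n_j\Sigma_j(Q))-(D/\gamma_j)\Reg_j(Q).
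\]
Its derivative towards any policy $\psi$ is nonpositive, and $n_j\tr(\bar V_j^{-1}\Sigma_j(Q_j))\le D$. Hence
\[
n_j\tr(\bar V_j^{-1}\Sigma_j(\psi))-(D/\gamma_j)\Reg_j(\psi)\le D-(D/\gamma_j)\Reg_j(Q_j).
\]
This gives the second part of \eqref{eq:design}. For $\psi=\bar\psi_j$ the left side vanishes, which gives the first.

Write $V_j=\sum_rV^r$, where $V^r$ is $\frac\lambda{2\ell}I$ plus the sum of $\Delta_t\Delta_t^\top$ over residue class $r$. For independent stationary words, $\E V^r\succeq\bar V_j/(4\ell)$ because $P\ge\hat P/2$. After normalization by $(\E V^r)^{-1/2}$ on both sides, each random summand has norm at most $8\ell/\lambda$. The deterministic part can be split into equally small pieces. By Lemmas~\ref{lem:tropp} and~\ref{lem:decouple}, $V^r\succeq\bar V_j/(8\ell)$ except with probability $2De^{-\lambda/(64\ell)}$. A union bound over the $2\ell$ residue classes and $O(\ln N)$ phases completes the proof.
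\end{proof}

\subsection{Estimated Deviation}
For a completed phase define, with $0/0=0$,
\[
W_j=\hat\E_S\max_{a\in A(c)}\frac{\big(\Delta_j(c,a)^\top(\theta^{(j+1)}-\theta)\big)^2}{\|\Delta_j(c,a)\|_{V_j^{-1}}^2}.
\]
The next bound is where the HMM drops out of the leading term.

\begin{proposition}\label{prop:W}
Given everything before phase $j$, we have $\E W_j\le100\,v\ln K$.
\end{proposition}
\begin{proof}
For $c_t\in S$ let $g_t\in\R^H$ have entries $(\phi(\psi_t(c_t),x_t)-\phi(\bar\psi_j(c_t),x_t))^\top\theta_h$, and let $g_t=0$ otherwise. Then $\|g_t\|_\infty\le s_S$ and $\Delta_t^\top\theta=g_t^\top\hat p(c_t)$. Therefore $V_j(\theta^{(j+1)}-\theta)=Y_1+Y_2+Y_3+Y_4$, where
\begin{align*}
Y_1&=\textstyle\sum_t\Delta_t\,(y_t-g_t^\top e_{h_t}),&Y_2&=\textstyle\sum_t\Delta_t\,g_t^\top(e_{h_t}-p(c_t)),\\
Y_3&=\textstyle\sum_t\Delta_t\,g_t^\top(p(c_t)-\hat p(c_t)),&Y_4&=\lambda(\theta^{(1)}-\theta).
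\end{align*}

\emph{Coin and reward noise.} Condition further on all states and contexts, past and future, and on the policies $\psi_t$ drawn in this phase. This fixes every $\Delta_t$, and hence $V_j$. The noise remains conditionally sub-Gaussian, because $\omega_t$ is independent of later states and contexts given $(\Gcal_{t-1},h_t,x_t)$.

The noiseless part of $y_t$ lies in $[-2,2]$ and has mean $g_t^\top e_{h_t}$ over the coin. The rest is $\pm2\omega_t(a_t)$. So the $y_t-g_t^\top e_{h_t}$ are martingale differences with sub-Gaussian variance proxy $4v$. For each fixed $\Delta\ne0$ we have $\sum_t(\Delta^\top V_j^{-1}\Delta_t)^2\le\|\Delta\|_{V_j^{-1}}^2$. Hence $Z=\Delta^\top V_j^{-1}Y_1/\|\Delta\|_{V_j^{-1}}$ also has variance proxy $4v$, and $\E e^{Z^2/(16v)}\le\sqrt2$. By Jensen's inequality, the largest of $K$ such values $Z^2$ has mean at most $16v\ln(\sqrt2K)\le24v\ln K$. This holds for each word $c$.

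\emph{Hidden state.} Let $Y_2^r$ be the part of $Y_2$ from residue class $r$. For independent stationary samples, the scalars $g_t^\top(e_{h_t}-p(c_t))$ are independent and centered given the words and policies, with variance at most $s_S^2$. In that case $\E\|Y_2^r\|_{(V^r)^{-1}}^2\le s_S^2D$. Lemmas~\ref{lem:decouple} and~\ref{lem:cs}(b) give $\E\|Y_2\|_{V_j^{-1}}^2\le4\ell Ds_S^2$.

\emph{Filter and pilot errors.} Lemma~\ref{lem:cs}(a) gives $\|Y_3\|_{V_j^{-1}}^2\le N\varepsilon^2s_S^2=\ell^6s_S^2$. Also $\|Y_4\|_{V_j^{-1}}^2\le\lambda\eta^2=N^{-1/8}$.

For $i\ge2$ we use $|\Delta^\top V_j^{-1}Y_i|\le\|\Delta\|_{V_j^{-1}}\|Y_i\|_{V_j^{-1}}$. Altogether,
\[
\E W_j\le4\Big(24v\ln K+\hat P(S)\,s_S^2\,(4\ell D+\ell^6)+N^{-1/8}\Big).
\]
The last two terms tend to zero by Proposition~\ref{prop:rare}.
\end{proof}

\subsection{Instantaneous Regret Bound}
Let $\kappa_j$ be the smallest nonnegative number such that every policy satisfies
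\[
\Reg(\psi)\le2\Reg_j(\psi)+\kappa_j\qquad\text{and}\qquad\Reg_j(\psi)\le2\Reg(\psi)+\kappa_j .
\]
Proposition~\ref{prop:pilot} gives $\kappa_1\le2\eta\le1$.

\begin{proposition}\label{prop:rec}
If $V_j\succeq\bar V_j/4$, then $\kappa_{j+1}\le\frac13\kappa_j+\frac83\zeta_j$, where $\zeta_j=\gamma_j\big(\frac14+\frac{8W_j}{v\ln K}\big)$.
\end{proposition}
\begin{proof}
Let $\operatorname{err}(\psi)=|\hat\E_S\,\Delta_j(c,\psi(c))^\top(\theta^{(j+1)}-\theta)|$. By Cauchy--Schwarz and \eqref{eq:design},
\[
\operatorname{err}(\psi)^2\le W_j\tr(V_j^{-1}\Sigma_j(\psi))\le\frac{4DW_j}{n_j\gamma_j}\big(2\gamma_j+\Reg_j(\psi)\big).
\]
Use $\sqrt{xy}\le x/8+2y$ and $D/(n_j\gamma_j)=\gamma_j/(v\ln K)$. With $q=\kappa_j/8+\zeta_j$ this gives
\[
\operatorname{err}(\psi)\le\Reg_j(\psi)/8+\zeta_j\le\Reg(\psi)/4+q .
\]
Replacing $\theta$ by $\theta^{(j+1)}$ changes the difference in value between policies $\psi$ and $\psi'$ by at most $\operatorname{err}(\psi)+\operatorname{err}(\psi')$. Taking for $\psi'$ a policy with $\Reg(\psi')=0$ yields $\Reg(\psi)\le\Reg_{j+1}(\psi)+\Reg(\psi)/4+2q$, that is,
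\[
\Reg(\psi)\le\tfrac43\Reg_{j+1}(\psi)+\tfrac83q .
\]
In particular $\Reg(\bar\psi_{j+1})\le8q/3$, so $\operatorname{err}(\bar\psi_{j+1})\le5q/3$. Taking $\psi'=\bar\psi_{j+1}$ now yields
\[
\Reg_{j+1}(\psi)\le\tfrac54\Reg(\psi)+\tfrac83q .
\]
Hence $\kappa_{j+1}\le8q/3$.
\end{proof}

Given everything before phase $j$, the word of an active round has law at most $2P\le4\hat P$. By \eqref{eq:design} and the definition of $\kappa_j$,
\begin{equation}\label{eq:inst}
\E\big[\operatorname{gap}(c_t,a_t)\mathbf 1\{c_t\in S\}\big]\le2\big(\Reg(\bar\psi_j)+\Reg(Q_j)\big)\le4\kappa_j+8\gamma_j .
\end{equation}

\subsection{Total Regret Bound}
The events of Lemma~\ref{lem:id} and Propositions~\ref{prop:pilot} and~\ref{prop:design} fail with total probability at most $4/N$. Rounds after a failure therefore add at most $8$ to the expected regret. The idle and pilot rounds cost $O(\ell N^{1/3})=o(\sqrt N)$. By Proposition~\ref{prop:rare}, the terms $\varepsilon s_S$ in Proposition~\ref{prop:decomp} contribute $O(N\varepsilon N^{-\alpha'})=o(\sqrt N)$.

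It remains to sum \eqref{eq:inst} over the phases that begin before any failure. Since $n_{j+1}=2n_j$, Proposition~\ref{prop:rec} gives $n_{j+1}\kappa_{j+1}\le\frac23n_j\kappa_j+\frac{16}3n_j\zeta_j$. Therefore
\[
\sum_jn_j\kappa_j\le3n_1+16\sum_{j\text{ completed}}n_j\zeta_j .
\]
Proposition~\ref{prop:W} gives $\E\zeta_j\le801\gamma_j$. Every phase that begins has $n_j\le2N$, so
\[
\sum_jn_j\gamma_j=\sum_j\sqrt{vDn_j\ln K}\le5\sqrt{vDN\ln K}.
\]
Adding the two classes, there are an absolute constant $C'$ and a threshold $N_0=N_0(M,E,\phi,\sigma)$ such that every epoch with $N\ge N_0$ has expected regret at most $C'\sqrt{vDN\ln K}$. The earlier epochs cost at most $C_0=4N_0$. Summing over $N\le T$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}
Let $m=\lfloor d/k\rfloor$ and $M=\frac12I+\frac1{2H}\mathbf 1\mathbf 1^\top$, so that $\pi$ is uniform. Contexts are pairs $(i,j)$ with $i\le H$ and $j\le m$, and
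\[
E_{(i,j),h}=\frac1m\Big(\frac67\,\mathbf 1\{i=h\}+\frac1{7H}\Big).
\]
This HMM satisfies \textbf{A4}. Before $x_t=(i_t,j_t)$ is observed, each state has probability at least $1/(2H)$. The posterior odds against $h_t=i_t$ are thus at most $\frac1{7H}\big/\frac3{7H}$, so $b_t(i_t)\ge3/4$.

The arms are the vectors $a\in\{\pm1\}^k$. The feature $\phi(a,(i,j))$ equals $a/\sqrt k$ on the $j$th block of $k$ coordinates and is zero elsewhere. Coordinate $l$ of block $j$ of $\theta_h$ is $\gamma\sqrt k\,s_{hjl}$, where the $s_{hjl}$ are independent uniform signs and $\gamma=\frac\sigma2\sqrt{Hm/T}$. Unused coordinates are zero. Then \textbf{A1} holds for large $T$, and
\[
\mu_t(a)=\gamma\sum_la_l\sum_hb_t(h)\,s_{hj_tl}.
\]
The inner sum has sign $s_{i_tj_tl}$ and magnitude at least $1/2$. So every coordinate with $a_{t,l}\ne s_{i_tj_tl}$, which we call a mistake, adds at least $\gamma$ to the regret.

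Fix $(i,j,l)$ and condition on all states, all contexts and all other signs. Let $n$ count the rounds with $(h_t,j_t)=(i,j)$, and $n'$ those with $x_t=(i,j)$. Flipping $s_{ijl}$ shifts $n$ reward means by $2\gamma$. The two laws of the observations thus have Kullback--Leibler divergence $2\gamma^2n/\sigma^2$, and total variation distance at most $\gamma\sqrt n/\sigma$ by Pinsker's inequality. The expected number of mistakes on $s_{ijl}$ is therefore at least
\[
\tfrac12\,\E\big[n'(1-\gamma\sqrt n/\sigma)\big]=(1+o(1))\frac T{4Hm}.
\]
The equality uses bounded convergence and the ergodic theorem, by which $n/T$ and $n'/T$ tend to $1/(Hm)$. Summing over the $Hmk$ signs, every algorithm has average regret at least
\[
(1+o(1))\frac{\gamma kT}4=(1+o(1))\frac{\sigma k\sqrt{HmT}}8 .
\]
Since $m\ge d/(2k)$ and $8\sqrt2<12$, the theorem follows. \qed

\end{document}
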